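# From Postrandomization Back to Microaggregation with Arbitrarily Small Privacy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Allowing randomized perturbation turns microdata anonymization into a convex problem. We bound what is lost when the randomness is removed. Throughout, alphabets are finite, keys lie in an arbitrary metric space, and distortion is the mean distance or mean squared distance. First, every randomized rule can be replaced by a deterministic quantizer that leaks at most $\varepsilon$ more mutual information, while distortion grows by a factor polynomial in $1/\varepsilon$ and independent of the data. Secondly, any $t$-close randomized rule and any $k$-anonymous aggregation of a table can be combined into a $k$-anonymous aggregation in which every group is $(t+\varepsilon)$-close. For the earth mover's distance with any ground metric of diameter at most one, its distortion is within $\mathrm{poly}(1/\varepsilon)$ of the sum of the two distortions. This yields bicriteria approximation algorithms for $t$-close microaggregation. For the Kullback-Leibler divergence, the factor in the second result is also polynomial in the logarithm of the inverse frequency of the rarest confidential value. Examples show that none of these dependences can be removed.

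**Index Terms**—t-Closeness, microaggregation, PRAM, privacy-distortion function, derandomization, soft covering.

## 1 Introduction

A microdata table pairs key attributes, which an intruder may know, with confidential attributes, which the intruder should not learn. Two families of methods weaken the link between them:

- *Aggregation.* Records are partitioned into groups, and each group is published under a common key. The requirements of $k$-anonymity [3] and $t$-closeness [2] are conditions on these groups.
- *Randomization.* Each key is passed through a noisy channel, as in noise addition or the postrandomization method (PRAM) [4].

Rebollo-Monedero, Forné and Domingo-Ferrer [1] sought a procedure for reaching $t$-closeness at least cost in utility. They obtained a convex problem through two relaxations: they averaged the privacy requirement over groups, and they allowed randomized rules. Two microaggregation algorithms came close to the randomized optimum on their scalar Gaussian data, but they expected a wider gap for multidimensional keys.

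This raises two questions. How large can the advantage of randomization be? And can a solution of the randomized problem be turned into a table whose groups are all large and all close to the population?

### 1.1 Contribution and Plan of this Paper

We answer both questions for finite alphabets and for mean or mean squared distance, up to an arbitrarily small additive privacy slack $\varepsilon$.

For the mutual-information criterion of [1], randomization gains at most a factor $\mathrm{poly}(1/\varepsilon)$ in distortion. The same holds for the original, per-group $t$-closeness under any normalized earth mover's distance, where $k$-anonymity can also be preserved exactly. These factors do not depend on the number of records, the alphabet sizes, the dimension, the ground metric, $k$ or $t$. For per-group Kullback-Leibler (KL) closeness, no data-independent factor exists, but one polylogarithmic in the table size suffices.

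Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 formulates the problem. Section 5 states the theorems, and Section 6 gives lower bounds. Section 7 concludes. The main proofs are in the appendices.

## 2 Background and Motivation

A table is $k$-anonymous when every group has at least $k$ records. Microaggregation under this constraint alone admits approximation algorithms [5], [15]. A table is $t$-close when the confidential distribution of every group is within $t$ of that of the whole table.

Much less is known about optimizing under the second constraint. The algorithms in [2], [7], [8] aim at $t$-close tables but do not bound their loss relative to the optimum. Liang and Yuan [6] proved NP-hardness in the suppression model and gave exact and fixed-parameter algorithms.

The closest positive results concern fair clustering. Bera et al. [9] and Bercea et al. [10] round a fractional assignment with an error of a bounded number of records per cluster and per protected value. Esmaeili et al. [11] treat probabilistic and ordered attributes, and Cheng et al. [12] extend the formulation to general homogeneous linear constraints. With $m$ confidential values, an error of one record per value only guarantees a closeness error of order $m/k$. This is vacuous in a typical microaggregation problem, where $k$ is small and most confidential values are absent from any given group. Our results cover that regime.

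## 3 Mathematical Conventions and Information-Theoretic Preliminaries

Logarithms are natural unless a base is shown. We write $\mathrm I$ for mutual information, $\mathrm D$ for KL divergence, and $\mathrm{TV}$ for total variation distance. The binary entropy satisfies $h_b(a)\le2\sqrt a$. The letter $c$ denotes absolute constants.

The confidential attribute $W$ has distribution $p$ on a finite alphabet, with least probability $p_{\min}>0$. The closeness $\Delta(q)$ of a distribution $q$ to $p$ is one of the following, each with its own parameter $\kappa$:

- The *earth mover's distance* (EMD), that is, the least expected ground distance $\rho$ over all couplings of $q$ and $p$. Here $\rho$ is any metric of diameter at most 1, and $\kappa=1$.
- The *KL divergence* $\mathrm D(q\|p)$. Here $\kappa=\log(e/p_{\min})$.

Both are convex in $q$, and both satisfy
$$|\Delta(q)-\Delta(q')|\le2\kappa\sqrt{\mathrm{TV}(q,q')}.\tag{1}$$
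To see this, put $a=\mathrm{TV}(q,q')$. The EMDs differ by at most $a$. For KL, the cross entropies differ by at most $a\log(1/p_{\min})$. By Fano's inequality for a maximal coupling, the entropies differ by at most $h_b(a)+a\log(1/p_{\min})$.

## 4 Formulation of the Price of Determinism

### 4.1 Distortion Criterion

The key $X$ takes finitely many values in a pseudometric space $(\mathcal X,d)$. A *rule* is a conditional distribution $p_{\hat X|X}$ with $\hat X\in\mathcal X$, applied so that $W\leftrightarrow X\leftrightarrow\hat X$. Its distortion is $\mathrm E\,d(X,\hat X)^z$, where $z\in\{1,2\}$ is fixed. A deterministic rule is a *quantizer*.

A *table* is the case in which $X$ is uniform on $n$ records and record $i$ has a confidential value $w_i$. Records with equal keys are distinct points at distance zero. A quantizer of a table is an *aggregation*, and its fibers are the *groups*. We write $p_G$ for the confidential distribution of a set $G$ of records. For tables, $\kappa\le1+\log n$.

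### 4.2 Privacy Criteria

The privacy risk of [1] is $\mathrm I(W;\hat X)$. A rule is *$t$-close* if $\Delta(p_{W|\hat X}(\cdot|\hat X))\le t$ almost surely. For an aggregation, this means $\Delta(p_G)\le t$ for every group $G$. Merging outputs worsens neither criterion, so it is harmless if two constructed groups receive the same reconstruction value.

### 4.3 Problem Statement

The privacy-distortion function $\mathcal R(\mathcal D)$ is the infimum of $\mathrm I(W;\hat X)$ over rules with distortion at most $\mathcal D$. Let $\mathcal R_{\det}(\mathcal D)$ be the same infimum over quantizers.

For a table, $1\le k\le n$ and $t\ge0$, consider three infimal distortions:

- $\mathcal D_{\rm anon}(k)$, over $k$-anonymous aggregations;
- $\mathcal D_{\rm rand}(t)$, over $t$-close rules;
- $\mathcal D(k,t)$, over aggregations that are both $k$-anonymous and $t$-close.

We wish to bound $\mathcal R_{\det}$ in terms of $\mathcal R$, and $\mathcal D(k,t)$ in terms of the other two distortions.

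### 4.4 Connections with Purification and Functional Representation

For atomless keys and finite confidential and output alphabets, the purification theorem of Dvoretzky, Wald and Wolfowitz [13] removes randomness at no cost. Our difficulty is that a record cannot be split.

The strong functional representation lemma of Li and El Gamal [14] writes $\hat X=f(X)$, with $f$ a random function independent of $X$, such that $\mathrm I(X;f|\hat X)\le\log_2(\mathrm I(X;\hat X)+1)+4$ in bits. Revealing $f$ thus preserves distortion and increases leakage by at most this amount. That allowance is never below four bits and is unbounded. Theorem 1 makes the increase arbitrarily small, at a bounded price in distortion.

## 5 Theoretical Analysis

### 5.1 Mutual Information

**Theorem 1:** Let $0<\varepsilon\le1$ and $C=(2/\varepsilon)^c$. For every rule with distortion $\mathcal D$, there is a random quantizer $f$, drawn independently of the data, such that
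$$\mathrm E\,d(X,f(X))^z\le C\mathcal D,\qquad \mathrm I(W;f(X)\,|\,f)\le\mathrm I(W;\hat X)+\varepsilon .$$
One distribution of $f$ works for all finite-valued $W$ with $W\leftrightarrow X\leftrightarrow\hat X$. For each such $W$, there is also a fixed quantizer satisfying both bounds. Consequently,
$$\mathcal R(C\mathcal D)\le\mathcal R_{\det}(C\mathcal D)\le\mathcal R(\mathcal D)+\varepsilon .$$

The proof is in Appendix B. The conditioning on $f$ means that the quantizer may be published. Given the rule, one can draw $f$ without knowing which attribute is confidential.

### 5.2 t-Closeness and k-Anonymity

**Theorem 2:** Let $0<\varepsilon\le1$. Suppose that a table has a $k$-anonymous aggregation with distortion $\mathcal D_1$ and a $t$-close rule with distortion $\mathcal D_2$. Then it has a $k$-anonymous, $(t+\varepsilon)$-close aggregation with distortion at most $(2\kappa/\varepsilon)^c(\mathcal D_1+\mathcal D_2)$. Hence
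$$\max\{\mathcal D_{\rm anon}(k),\mathcal D_{\rm rand}(t+\varepsilon)\}\le\mathcal D(k,t+\varepsilon)\le(2\kappa/\varepsilon)^c\big(\mathcal D_{\rm anon}(k)+\mathcal D_{\rm rand}(t)\big).$$
For the EMD, rational data and a rule given as a finite matrix, the construction is deterministic and polynomial in the input size and $1/\varepsilon$.

The proof is in Appendix C. Up to the stated losses, the theorem separates protection against identity disclosure from protection against attribute disclosure. The former ignores $W$, and the latter is a convex problem.

**Corollary 3:** For the EMD and rational data, a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, finds a $(t+\varepsilon)$-close aggregation with any one of these guarantees:

(a) for $z=1$, it is $k$-anonymous, with distortion at most $(2/\varepsilon)^c\,\mathcal D(k,t)$;

(b) for $z=2$, every group has more than $(1-\varepsilon)k$ records, and the distortion is at most $(2/\varepsilon)^c\,\mathcal D(k,t)$;

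(c) for $z=2$, it is $k$-anonymous, with distortion at most $k(2/\varepsilon)^c\,\mathcal D(k,t)$.

### 5.3 Outline of the Proofs

A set of outputs of a rule can be made into a deterministic group in two situations. If it shares little mass with the other outputs, it is nearly a group already. If its mass far exceeds that of the support of each of its posteriors, then a sample from it is almost as private as those posteriors, even when the sample misses most confidential values. The second fact is a soft-covering phenomenon in the sense of Wyner [17].

Appendix A merges outputs, at bounded cost, so that one of these situations always applies after a small amount of mass is set aside. It uses region growing [16]. Growth can stop once the mass has increased by a constant factor, which avoids the usual logarithmic loss. Theorem 1 then follows by independent sampling. Theorem 2 needs a guarantee for every group, so there we replace sampling by a discrepancy argument.

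## 6 Examples and Lower Bounds

**Proposition 4:** Even for scalar keys and a binary confidential attribute, the factor for a fixed quantizer in Theorem 1 must be $\Omega(\varepsilon^{-z/2})$, and the factor for the EMD in Theorem 2 must be $\Omega(\varepsilon^{-z})$. For KL, there are tables with arbitrarily large $\kappa$ on which the factor in Theorem 2 is at least $(\kappa-3)/2$ for every $\varepsilon\le1$.

*Proof:* Take $k=1$ and $t=0$. Let $n\ge3$ be odd, with keys $1,\dots,n$ on the line and $w_i=i\bmod2$. The ground distance between the two values is 1. In each parity class, of size $m$ say, send the $r$th record to a uniform point of $((r-1)n/m,\,rn/m]$. The output is independent of $W$, and no key moves by more than 2.

The overall fraction of ones is $1/2+1/(2n)$. In a group of at most $n/2$ records, the fraction either equals $1/2$ or differs from $1/2$ by at least $1/n$. Such a group has EMD at least $1/(2n)$ and, by Pinsker's inequality, divergence at least $1/(2n^2)$. An aggregation with closeness below $1/(2n)$, or mutual information below $1/(2n^2)$, therefore has a group with more than $n/2$ records. Its distortion is $\Omega(n^z)$, which gives the first two claims.

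For the last claim, let $\mathcal X$ consist of $n$ records at mutual distance 1, exactly one of which has $w_i=1$. Send that record to a uniformly chosen other record, and leave the rest unchanged. This rule is $0$-close with distortion $1/n$. A group of size $s$ containing the special record has divergence at least $s^{-1}\log(n/(es))$. If this is at most 1, then $\log n\le s+1+\log s\le2s$. The distortion is at least $(s-1)/n$, and $\kappa=1+\log n$. ∎

## 7 Conclusion

For finite alphabets and mean or mean squared distance, the randomized relaxation of [1] is accurate up to an additive privacy slack $\varepsilon$ and a distortion factor $\mathrm{poly}(1/\varepsilon)$. This holds for mutual information and for per-group EMD closeness in any dimension. Per-group KL closeness necessarily pays more when some confidential values are very rare.

The exponent $c$ given by our proofs is large, and we make no claim of practical efficiency. We have not determined its optimal value.

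## Appendix A: Tiling of a Symmetric Rule

### A.1 Symmetrization and Budgets

Given a rule, draw $X'$ from the conditional distribution of $X$ given $\hat X$, independently of $(W,X)$ given $\hat X$. This is the familiar two-stage construction of invariant PRAM. The law of $(X,X')$ is symmetric, and
$$\mathrm E\,d(X,X')^z\le2^z\,\mathrm E\,d(X,\hat X)^z.\tag{2}$$
Each posterior $q_j=p_{W|X'}(\cdot|j)$ is a mixture of posteriors of the original rule, and $\mathrm I(W;X')\le\mathrm I(W;\hat X)$.

We therefore consider a finite pseudometric space $V$ with masses $\mu_i>0$, and a symmetric nonnegative matrix $Q$ with row sums $\mu_i$. Notation such as $\mu(S)$ and $Q(S,S')$ denotes sums over sets. Put
$$\mathcal E=\sum_{i,j}Q_{ij}\,d(i,j)^z .$$
If $\mathcal E=0$ in either application below, group the points at mutual distance zero. Each resulting posterior is the $\mu$-weighted average of the $q_j$ in its group, and the theorem follows by convexity. We thus assume $\mathcal E>0$.

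Fix $\beta$ with $1/\beta\ge100$ an integer, and let $\delta=\beta^4$. Call a quantity *affordable* if it is at most $\delta^{-c}\mathcal E$. We repeatedly use the following consequence of the triangle inequality. Suppose that points have centers $c(i)$ with $\sum_i\mu_id(i,c(i))^z$ affordable, and that $A\ge0$ has row and column sums at most $\mu$. Then replacing points by their centers in $\sum A_{ij}d(i,j)^z$, or conversely, preserves affordability.

Let $P_{ij}=Q_{ij}/\mu_i$ and $e_i=\sum_jP_{ij}d(i,j)^z+\mathcal E/\mu(V)$. Define positive *budgets* $u=\sum_{l\ge0}2^{-l}P^le$. Since $Pu=2(u-e)$ and $\mu$ is stationary for $P$,
$$\sum_i\mu_iu_i=4\mathcal E,\qquad\sum_jQ_{ij}d(i,j)^z\le\mu_iu_i,\qquad\sum_jQ_{ij}u_j\le2\mu_iu_i.\tag{3}$$

### A.2 The Tiling

**Lemma 5:** There are a symmetric set of *cut* pairs in $V\times V$ and a partition of $V$ into *tiles* $S$, with centers $c_S\in V$, having these properties.

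(a) The sum $\sum_S\sum_{i\in S}\mu_id(i,c_S)^z$ is affordable.

(b) Each tile is designated *closed* or *large*. No uncut pair joins a closed tile to its complement. In a large tile $S$, every point together with all its uncut partners has mass at most $\delta\mu(S)$.

(c) Let $b_i=\sum_{j:(i,j)\text{ cut}}Q_{ij}$. There is a matrix $\lambda\ge0$ with row sums $b_i$, column sums at most $12\delta\mu_j$, and $\sum\lambda_{ij}d(i,j)^z$ affordable. In particular, $b(V)\le12\delta\mu(V)$.

*Proof:*

*Step 1: Neighborhoods.* Say that $i$ *rejects* $j$ if $\max\{d(i,j)^z,u_j\}>u_i/\delta$. Cut every pair in which one point rejects the other. By (3), the pairs rejected by $i$ have weight at most $3\delta\mu_i$. Let $N(i)$ be the set of partners of $i$ that remain, which includes $i$ itself.

*Step 2: Cells.* While unassigned points remain, choose an unassigned $j$ maximizing $\mu(N(j))$. Form a *cell* $T$, with center $j$, from all unassigned $i$ such that $N(i)$ meets $N(j)$. The neighborhoods of the chosen centers are pairwise disjoint.

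If $i\in T$ and $h\in N(i)\cap N(j)$, then $u_h\le u_i/\delta$ and $u_j\le u_i/\delta^2$. Hence
$$d(i,h')\le3(u_i/\delta^3)^{1/z}\quad\text{for all }h'\in N(j).\tag{4}$$
In particular, moving all points to their cell centers is affordable.

Call $T$ *thin* if $\mu(T)<\delta\mu(N(j))$, and *thick* otherwise. Cut all pairs with an endpoint in a thin cell, and declare each thin cell a closed tile. In a thick cell,
$$\mu(N(i))\le\mu(T)/\delta\quad\text{for all }i\in T.\tag{5}$$

*Step 3: Regions.* Let $U$ be the union of the thick cells not yet used. Choose a cell $T_1\subseteq U$ of greatest mass $s$. List the cells of $U$ as $T_1,T_2,\dots$, in order of the distances $0=r_1\le r_2\le\cdots$ of their centers from that of $T_1$. Put $S_l=T_1\cup\dots\cup T_l$. Stop at the first $l$ for which
$$\mu(S_l)\ge s/\delta^2\qquad\text{or}\qquad Q(S_l,U\setminus S_l)\le\delta\mu(S_l).$$
The *region* $S=S_l$ takes the center of $T_1$. Call it *large* if the first condition holds. Otherwise call it *sealed*, and cut all pairs between $S$ and $U\setminus S$. Remove $S$ from $U$ and repeat.

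To bound the cost, let $d'(i,j)$ be the distance between the cell centers of $i$ and $j$. Put $\mathcal E_S=\sum_{i\in S,\,j\in V}Q_{ij}d'(i,j)^z$, so that $\sum_S\mathcal E_S$ is affordable. The growth did not stop before $l$, so
$$\delta sr_l\le\sum_{a<l}(r_{a+1}-r_a)\,Q(S_a,U\setminus S_a)\le\sum_{i\in S,\,j\in V}Q_{ij}d'(i,j)\le\mu(S)^{1-1/z}\mathcal E_S^{1/z}.$$
The middle inequality holds because a pair $i\in T_a$, $j\in T_{a'}$ with $a<a'$ is counted with total coefficient at most $r_{a'}-r_a\le d'(i,j)$. The last is Hölder's inequality. Since $\mu(S)\le2s/\delta^2$, we obtain $\mu(S)r_l^z\le(2/\delta^3)^z\mathcal E_S$. Moving points to their region centers is therefore affordable.

*Step 4: Attachment.* For a sealed region $S$, let $L$ be the union of the large regions formed before it.

If $Q(S,L)\le\delta\mu(S)$, cut the pairs between $S$ and $L$, and declare $S$ a closed tile. Its pairs to thin cells, later regions and earlier sealed regions have already been cut.

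Otherwise attach $S$ to the earlier large region $S'$ with the nearest center. Writing $c(j)$ for the center of the region of $j$,
$$\mu(S)\,d(c_S,c_{S'})^z\le\delta^{-1}\sum_{i\in S,\,j\in L}Q_{ij}\,d(c_S,c(j))^z .$$
The sum of the right-hand sides is affordable.

A large tile consists of a large region and its attachments, with the center of that region. This proves (a). If its first cell had mass $s$, then all its cells have mass at most $s$, because they were all in $U$ when that cell was chosen. By (5), each of its points has $\mu(N(i))\le s/\delta$, which is at most $\delta$ times the mass of the tile. This proves (b).

*Step 5: Dispersing the cut weight.* For each cut pair, choose one reason for its being cut. That reason determines an *owner* among its endpoints and a *destination*:

- For a rejection, the rejecting point is both owner and destination.
- For a thin cell with center $j$, the owner is an endpoint in the cell, and the destination is $N(j)$.
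- For a sealed region $S$, the owner is the endpoint in $S$, and the destination is $S$.

Spread the weight of each pair over its destination in proportion to $\mu$. A point $h$ receives at most $3\delta\mu_h$, $\delta\mu_h$ and $2\delta\mu_h$ from the three cases. The second bound uses thinness and the disjointness of the centers' neighborhoods.

Define $\lambda$ by sending the weight in this way from each endpoint. Its row sums are $b_i$, and its column sums are at most $12\delta\mu_h$. Travel to the owners costs at most $\mathcal E$. Each $i$ owns weight at most $\mu_i$, so onward travel is affordable by (4) and Step 3. ∎

## Appendix B: Mutual Information

We prove Theorem 1. Apply Lemma 5 with $V$ the support of $X$, $\mu=p_X$, and $Q$ the law of $(X',X)$. Then $\mu(V)=1$ and $\mathcal E\le2^z\mathcal D$. Only ordered pairs $(j,i)$ with $Q_{ji}>0$ are considered.

### B.1 The Random Quantizer

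We give each pair a *label*, and each label a center. The label of an uncut pair $(j,i)$ is the tile containing $j$.

Cut pairs are sorted into *classes* $(a,l)$, where
$$a=\lceil\log_2\max\{u_i,u_j,d(i,j)^z\}\rceil,\qquad l=a-\lfloor\log_2\min\{u_i,u_j\}\rfloor\ge0 .$$
We have $2^a\le2(u_i+u_j+d(i,j)^z)$ and $2^l\le2^{a+1}(1/u_i+1/u_j)$. By (3) and symmetry,
$$\sum Q_{ji}2^a\le18\,\mathcal E,\qquad\sum Q_{ji}2^l\le32.\tag{6}$$

Within one class, let $A(j)$ be the set of $i$ such that $(j,i)$ belongs to the class. Among the remaining $j$ with $A(j)\ne\emptyset$, choose $j_0$ maximizing $\mu(A(j_0))$. Remove all remaining $j$ for which $A(j)$ meets $A(j_0)$, and give their pairs in this class one new label, with center $j_0$. Repeat. Every pair $(j,i)$ with this label has $d(i,j_0)\le3\cdot2^{a/z}$.

Independently for each $i$, draw $j$ with probability $Q_{ji}/\mu_i$, and let $F(i)$ be the label of $(j,i)$. Let $f(i)$ be the center of $F(i)$. This construction does not involve $W$. Its expected distortion is affordable by Lemma 5(a) and (6).

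### B.2 Expected Leakage

Let $\varphi_i(w)=p_{W|X}(w|i)$. For a label $g$, define
$$\theta_{gi}=\Pr\{F(i)=g\},\qquad m_g(w)=\sum_i\mu_i\theta_{gi}\varphi_i(w),\qquad M_g=\sum_wm_g(w).$$
Thus $M_g$ is the weight of the pairs labeled $g$. Let $\hat m_g(w)$ and $\hat M_g$ be the same sums with the indicator of $F(i)=g$ in place of $\theta_{gi}$. For a fixed $F$, the leakage of $F(X)$ is
$$L(F)=\mathrm H(W)+\sum_{g,w}\hat m_g(w)\log\hat m_g(w)-\sum_g\hat M_g\log\hat M_g,$$
and the leakage of $f(X)$ is no larger.

Convexity gives $\mathrm E\,\hat M_g\log\hat M_g\ge M_g\log M_g$. Conditioning on $F(i)=g$, and using independence and Jensen's inequality,
$$\mathrm E\,\hat m_g(w)\log\hat m_g(w)\le\sum_i\mu_i\theta_{gi}\varphi_i(w)\log\big(m_g(w)+(1-\theta_{gi})\mu_i\varphi_i(w)\big).$$
It follows that $\mathrm E\,L(F)-\mathrm I(W;X')\le\sum_g\Gamma_g$, where
$$\Gamma_g=\sum_{(j,i)\text{ labeled }g}\ \sum_wQ_{ji}\varphi_i(w)\log\frac{m_g(w)+(1-\theta_{gi})\mu_i\varphi_i(w)}{M_g\,q_j(w)} .$$

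Let $J_g$ be the set of first coordinates of the pairs labeled $g$, and put
$$\sigma_g=\max_{j\in J_g}\sum_{i:(j,i)\text{ labeled }g}(1-\theta_{gi})\mu_i .$$
Since $\sum_iQ_{ji}\varphi_i(w)=\mu_jq_j(w)$, the sum defining $\Gamma_g$, with the logarithm removed, is at most $\mu(J_g)(M_g+\sigma_g)/M_g$. Another application of Jensen's inequality yields
$$\Gamma_g\le M_g\log\frac{\mu(J_g)}{M_g}+M_g\log\frac{M_g+\sigma_g}{M_g}.\tag{7}$$

*Tile labels.* For a tile $S$ we have $J_S\subseteq S$ and $M_S=\mu(S)-b(S)$. By (7) and $\log y\le y-1$, we get $\Gamma_S\le b(S)+\sigma_S$. If $S$ is large, then $\sigma_S\le\delta\mu(S)$. If $S$ is closed, then $(1-\theta_{Si})\mu_i=b_i$ for $i\in S$, so $\sigma_S\le b(S)$. All tile labels together contribute at most $2b(V)+\delta\le25\delta$.

*Other labels.* Within a class, the sets $J_g$ are disjoint, the sets $A(j_0)$ are disjoint, and $\sigma_g\le\mu(A(j_0))$. A point $v$ occurs in class $(a,l)$ only if $a-l\le\lfloor\log_2u_v\rfloor\le a$. For fixed $l$, this allows at most $l+1$ values of $a$. Summing over the labels with a given $l$ therefore gives
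$$\sum_g\mu(J_g)\le l+1,\qquad\sum_g\sigma_g\le l+1 .$$
Let $\omega_l$ be the total weight of these labels. By (7) and the log-sum inequality, they contribute at most
$$2\omega_l\log\frac{l+2}{\omega_l}\le2\sqrt{(l+2)\,\omega_l}.$$
Lemma 5(c) and (6) give $\omega_l\le\min\{12\delta,\,32\cdot2^{-l}\}\le\sqrt{384\,\delta}\;2^{-l/2}$. The contributions thus sum over $l$ to $O(\delta^{1/4})$, and
$$\mathrm E\,L(F)\le\mathrm I(W;\hat X)+O(\beta).$$

### B.3 A Fixed Quantizer

If $F$ and $F'$ differ only at $i$, then $F'(X)$ is determined by $F(X)$ and the indicator of $X=i$, and conversely. Hence $|L(F)-L(F')|\le h_b(\mu_i)\le2\sqrt{\mu_i}$.

The Efron-Stein inequality [21] bounds the variance of a function of independent variables by half the sum of its squared maximal one-coordinate changes. Thus $\operatorname{Var}L(F)\le2$. By Cantelli's inequality, $L(F)\le\mathrm E\,L(F)+\beta$ with probability at least $\beta^2/3$. The distortion exceeds $6/\beta^2$ times its mean with probability at most $\beta^2/6$.

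Some realization therefore has affordable distortion and leakage at most $\mathrm I(W;\hat X)+O(\beta)$. Taking $1/\beta$ to be a sufficiently large constant multiple of $\lceil1/\varepsilon\rceil$ proves the theorem. ∎

## Appendix C: t-Closeness

### C.1 A Rounding Lemma

The next lemma combines the iteration of Beck and Fiala [18] with the device, used by Larsen [19], of moving orthogonally to the leading eigenvectors of a Gram matrix.

**Lemma 6:** Consider finitely many *tickets* $e$. Each has a record, a tile, a color, a weight $x_e\in[0,1]$, a cost, and a Euclidean vector $v_e$ with $\|v_e\|\le1$. Suppose that the weights of each record sum to 1, and that those of each tile $S$ sum to an integer $M_S$. Then there are $\chi_e\in\{0,1\}$, with the same record and tile sums and no greater total cost, such that for every tile $S$ and color $w$,
$$\Big\|\sum_{e\text{ of }S}(\chi_e-x_e)v_e\Big\|\le2\sqrt{M_S}+16,\qquad\Big|\sum_{e\text{ of }S,\text{ color }w}(\chi_e-x_e)\Big|\le8 .$$

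*Proof:* Start from $\xi=x$. Call a ticket *floating* if $0<\xi_e<1$. Suppose there are $N>0$ floating tickets, $N_S$ of them in tile $S$. A record or tile with a floating ticket has at least two. Define
$$\Phi_S(\xi)=\Big\|\sum_{e\text{ of }S}(\xi_e-x_e)v_e\Big\|^2+4\sum_{e\text{ of }S}\xi_e(1-\xi_e).$$
We seek a nonzero direction $y$, supported on floating tickets, with these properties:

1. It has zero sum on every record and every tile.
2. It has zero sum on every combination of a tile and a color with at least 8 floating tickets.
3. If $N_S\ge16$, its restriction to $S$ is orthogonal to the gradient of $\Phi_S$. That restriction is also orthogonal to every eigenvector, with eigenvalue above 4, of the Gram matrix of the floating vectors of $S$.

The Gram matrix has trace at most $N_S$, so at most $N_S/4$ of its eigenvalues exceed 4. A tile with $N_S\ge16$ thus imposes at most $2+3N_S/8\le N_S/2$ equations. A tile with $8\le N_S<16$ imposes at most two, and one with $2\le N_S<8$ imposes one. In all, tiles impose at most $N/2$ equations, and so do records. The equations in item 1 are dependent, since the record sums and the tile sums have the same total. Hence $y$ exists.

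Choose its sign so that the cost does not increase, and move until another ticket reaches 0 or 1. If $N_S\ge16$, the linear change in $\Phi_S$ vanishes and the quadratic change is nonpositive. Thus $\Phi_S\le\Phi_S(x)\le4M_S$ until at most 15 tickets of $S$ float. These can change the vector sum by at most 15 in norm. Likewise, a color sum is preserved until at most 7 of its tickets float. Repeating the move proves the lemma. ∎

For rational weights, costs and Gram matrices, this takes polynomial time. In place of eigenvectors, diagonalize the quadratic part of $\Phi_S$ by symmetric Gaussian elimination and annihilate its positive squares. Their number is unchanged, by Sylvester's law of inertia. After each move, round $\xi$ to a fixed fine dyadic grid by a minimum-cost flow, preserving integral entries and the record and tile sums. With polynomially many bits, the accumulated errors fit in the margins between 15 and 16 and between 7 and 8.

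### C.2 From Tiles to Groups

We now prove Theorem 2, taking $1/\beta=\lceil(10\kappa/\varepsilon)^2\rceil$.

Symmetrize the $t$-close rule, and put $P_{ji}=\Pr\{X=i\,|\,X'=j\}$. This matrix is symmetric and stochastic. Row $j$ induces the confidential distribution $q_j$, and $\Delta(q_j)\le t$ by convexity.

Apply Lemma 5 with $V$ the set of groups of the given $k$-anonymous aggregation. Masses are cardinalities, distances are those between reconstruction values, and $Q$ is obtained by summing $P$ over pairs of groups. By (2),
$$\mathcal E\le3n(2\mathcal D_1+4\mathcal D_2).$$
From now on we place each record at the reconstruction value of its given group. It suffices to find a suitable partition whose total cost for these positions is affordable.

Regard tiles as sets of records. Each has at least $k$ of them. A pair of records is cut when the pair of their given groups is cut. Let $b_j$ now be the cut weight in row $j$ of $P$, which leaves $b(S)$ unchanged. In a large tile of size $M$, every record has at most $\delta M$ uncut partners, and $M\ge\beta^{-4}$.

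For a closed tile, put $G_S=S$. For each record $j$ in a large tile $S$, create these tickets of $S$:

- for every uncut pair $(j,i)$ with $P_{ji}>0$, a *pair ticket* for record $i$, of weight $P_{ji}$;
- a *spare ticket* for record $j$, of weight $b_j$.

Only records of large tiles receive tickets, since all other tiles are closed. By symmetry, each such record has total weight 1. Tile $S$ has total weight $|S|$.

A ticket for record $i$ and tile $S$ has color $w_i$ and cost $d(i,c_S)^z$. The weighted total cost is affordable. Apply Lemma 6, with the vectors specified below, and let $G_S$ consist of the records of the selected tickets of $S$. The sets $G_S$ partition the table, satisfy $|G_S|=|S|$, and have affordable total cost about the centers $c_S$.

### C.3 Closeness of the Groups

Call $S$ and $G_S$ *good* if $b(S)\le\beta|S|$, and *bad* otherwise. We show that
$$\Delta(p_{G_S})\le t+2\kappa\sqrt\beta\quad\text{for every good }S.\tag{8}$$
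Write $M=|S|$. For large tiles, the vector error in Lemma 6 is at most $3\sqrt M$.

*Closed tiles.* The measure $i\mapsto\sum_{j\in S}P_{ji}$ has total mass $M$. It puts at most 1 on each record and at most $b(S)$ outside $S$. Hence $p_S$ is within total variation $\beta$ of the average of the $q_j$, $j\in S$. Convexity and (1) give (8).

*Large tiles, EMD.* Fix an optimal coupling of $q_j$ and $p$. Let $\pi_{ji}$ be the law of the destination given the source $w_i$, and let $\ell_{ji}=\sum_w\pi_{ji}(w)\rho(w_i,w)\le1$. Then
$$\sum_iP_{ji}\pi_{ji}=p,\qquad\sum_iP_{ji}\ell_{ji}\le t.\tag{9}$$
For signed measures use the Euclidean norm $\|\pi\|^2=\sum_w\pi(w)^2/p(w)$, which dominates the $L^1$ norm. By (9), $P_{ji}\pi_{ji}\le p$, so $\|\pi_{ji}\|^2\le1/P_{ji}$.

Call a ticket *regular* if it is a pair ticket with $P_{ji}\ge1/(\beta^2M)$. Give a regular ticket $e=(j,i)$ the vector
$$v_e=\frac1{\sqrt2}\Big(\ell_{ji},\ \frac{\pi_{ji}}{\beta\sqrt M}\Big),$$
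whose norm is at most 1. Give all other tickets the zero vector. With sums taken over the regular tickets of $S$, Lemma 6 yields
$$\sum\chi_e\ell_e\le(t+5\beta)M,\qquad\Big\|\sum(\chi_e-x_e)\pi_e\Big\|_1\le5\beta M .$$

Each row has at most $\delta M$ pair tickets, so its irregular pair tickets weigh at most $\beta^2$. If $S$ is good, all its irregular tickets together weigh at most $2\beta M$. By (9), $\sum x_e\pi_e$ is dominated by $Mp$, and it falls short in mass by at most $2\beta M$. Therefore
$$\Big\|\sum\chi_e\pi_e-Mp\Big\|_1\le7\beta M .$$
In particular, at most $7\beta M$ of the $M$ selected tickets are irregular.

Transport the confidential value of each selected regular ticket according to $\pi_e$, and leave the others in place. After division by $M$, this costs at most $t+5\beta$ and produces a distribution within total variation $7\beta$ of $p$. Thus $\Delta(p_{G_S})\le t+12\beta$, which implies (8).

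*Large tiles, KL.* Let $x(w)$ be the total weight of the tickets of $S$ with color $w$, and define
$$\ell(w)=\log\Big(\frac{x(w)+8}{Mp(w)}+\beta\Big).$$
Then $\log\beta\le\ell\le\kappa$. Give each ticket of color $w$ the scalar $v_e=\beta\ell(w)/\kappa\in[-1,1]$, and write $\ell_e=\ell(w)$. The group contains at most $x(w)+8$ records of color $w$, so
$$M\,\mathrm D(p_{G_S}\|p)\le\sum\chi_e\ell_e\le\sum x_e\ell_e+3\kappa\beta M,$$
where the sums run over all tickets of $S$.

For $j\in S$, let $g_j$ equal $\ell$ on the colors of the uncut partners of $j$, and $\log\beta$ elsewhere. There are at most $\delta M$ such colors, so
$$\sum_wp(w)e^{g_j(w)}\le1+8\delta+\beta\le1+2\beta .$$
The variational inequality $\sum qg\le\mathrm D(q\|p)+\log\sum pe^g$ gives $\sum_iP_{ji}g_j(w_i)\le t+2\beta$. Since $g_j\ge\log\beta$, the pair tickets of row $j$ contribute at most $t+2\beta+b_j\log(1/\beta)$ to $\sum x_e\ell_e$. Its spare ticket contributes at most $\kappa b_j$. For good $S$, we conclude that
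$$\mathrm D(p_{G_S}\|p)\le t+6\kappa\beta+\beta\log(1/\beta)\le t+2\kappa\sqrt\beta .$$

### C.4 Dissolving the Bad Groups

Sum the matrix $\lambda$ of Lemma 5(c) over pairs of tiles. Then $\Lambda=\sum\lambda(S,S')\,d(c_S,c_{S'})^z$ is affordable.

Put mass $|S|$ on each bad tile. Let mass move from a bad tile $S$ to $S'$ with probability $\lambda(S,S')/b(S)$, and stop when it reaches a good tile. If every bad $S$ holds mass at most $a|S|$, then the mass arriving at any $S'$ in the next step is at most
$$\frac a\beta\sum_S\lambda(S,S')\le\tau a|S'|,\qquad\text{where }\tau=12\beta^3\le\beta^2/8 .$$
Hence all mass is absorbed, and a good tile $S'$ receives at most $\beta^2|S'|/4$. The integral of the $z$th power of the length of step $l+1$ is at most $\tau^l\Lambda/\beta$. By Minkowski's inequality, the total transport cost is at most $(1-\tau^{1/z})^{-z}\Lambda/\beta$, which is affordable.

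Call the records of bad groups *strays*. Give a stray $i\in G_S$ the absorption distribution $\nu(i,\cdot)$ of the walk started at $S$. Then $\sum\nu(i,S')\,d(i,c_{S'})^z$ is affordable, and
$$\sum_i\nu(i,S')\le\beta^2|S'|/4 .$$
Call a good tile *small* if it has fewer than $1/\beta$ records. We treat two kinds of strays.

*Strays with at least half of their distribution on tiles that are not small.* Restrict their distributions to those tiles and renormalize. This at most doubles the loads and the cost. By integrality of minimum-cost flows, each such stray can be assigned to a single tile, at no greater total cost, with $S'$ receiving at most $\lceil\beta^2|S'|/2\rceil\le2\beta|S'|$ strays. Add them to $G_{S'}$.

*The remaining strays.* Restrict their distributions to the small tiles, and rescale each to total mass $1/\beta$. The cost grows by at most $2/\beta$, and a small tile has load at most $\beta|S'|/2<1$. Flow integrality gives each stray $1/\beta$ distinct small tiles, with no tile used twice. Merge the stray with the corresponding groups, and center the union at the stray. Each of those groups has fewer than $1/\beta$ records, so the cost remains affordable.

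Every final group is a nonempty union of good groups, together with strays forming a fraction at most $2\beta$. It has at least $k$ records. By (8), convexity and (1), its closeness is at most
$$t+2\kappa\sqrt\beta+2\kappa\sqrt{2\beta}\le t+\varepsilon .$$
The total cost is affordable, which proves the distortion bound. For the EMD, the construction uses only greedy choices, linear systems, minimum-cost flows and Lemma 6, so it takes polynomial time. This proves Theorem 2. ∎

### C.5 Proof of Corollary 3

Restrict the outputs of a rule to the records. Minimizing distortion subject to EMD $t$-closeness is then a linear program, with one unnormalized transport plan for each output. The rule $X\mapsto X'$ of Section A.1 shows that its value is at most $2^z\mathcal D_{\rm rand}(t)$. Both $\mathcal D_{\rm rand}(t)$ and $\mathcal D_{\rm anon}(k)$ are at most $\mathcal D(k,t)$. It remains to supply the aggregation required by Theorem 2.

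For (a), Svitkina [15] gives a polynomial-time constant-factor approximation for metric facility location in which every open facility must serve at least $k$ clients. Apply it with zero opening costs and with facilities at the records. Restricting centers to records loses at most a factor 2.

For (b) and (c), we use standard filtering [20]. Let $r_i^2$ be the mean squared distance from $i$ to its $k$ nearest records, itself included. Comparison with the groups of any $k$-anonymous aggregation gives $\sum_ir_i^2\le4n\mathcal D_{\rm anon}(k)$. For $0<\eta\le1$, the closed ball of radius $R_i=r_i/\sqrt\eta$ about $i$ contains more than $(1-\eta)k$ records.

Scan the records by increasing $R_i$, and select $i$ if it is farther than $2R_i$ from every record already selected. Assign each record to its nearest selected record. Every selected record receives its whole ball, and record $i$ moves by at most $2R_i$. The distortion is thus at most $16\,\mathcal D_{\rm anon}(k)/\eta$. Take $\eta=\varepsilon$ for (b) and $\eta=1/k$ for (c), and apply Theorem 2. ∎
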